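# HOW SMALL A MARGIN SURVIVES A DELSARTE–GOETHALS FRAME?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fix a sensing matrix of coherence $\mu$, and consider $k$-sparse data that are linearly separable with margin $\gamma$. The known distribution-free guarantee for classifying the measurements requires $k\mu<\gamma^2$. We ask whether this limit belongs to the matrix or to the support vector machine, and show that it belongs to the SVM. For Delsarte–Goethals frames, the SVM can misclassify almost every example once $k\mu\ge96\gamma^2$. Yet for every matrix, the same SVM reaches error $O(\theta^2\log(1/\theta))$, where $\theta=k\mu/\gamma$, if we first discard the training examples that correlate with a small random set of columns. For Delsarte–Goethals frames no linear classifier can guarantee error $o(\theta^2)$. The number of Kerdock measurements needed for accurate linear classification is therefore of order $k^2/\gamma^2$, while the ordinary SVM needs order $k^2/\gamma^4$.

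***Index Terms*—** Compressed Learning, Support Vector Machines, Delsarte–Goethals Frames, Coherence, Margin.

## 1. INTRODUCTION

A sensing matrix is usually built before anyone knows which classification tasks it will serve. Compressed learning [1, 2] asks that each later task be solvable by a linear classifier acting on the measurements, so that a decision costs one inner product and no reconstruction.

Calderbank and Jafarpour [1] proposed the deterministic Delsarte–Goethals (DG) frames for this purpose. Their goal is classification accuracy, but their theorem concerns the hinge loss of the SVM. It is an average-case bound, and it needs at least order $\gamma^{-4}$ measurements at margin $\gamma$. This leaves a basic question open. How accurate is the *best* linear classifier on DG measurements, for the worst distribution of sparse data?

Existing distribution-free results also work through convex losses or exact separability [2, 3, 4]. McVay, Liu and Narayanan [4] show that separability survives when inner products are distorted by less than $\gamma^2$, which in terms of coherence is the condition $k\mu<\gamma^2$. A restricted isometry of order about $k/\gamma^2$ is also enough. The recent explicit matrices of Kümmerle and Mixon [5] supply one with $(k/\gamma^2)^{3/2+o(1)}$ rows, and random matrices with $O(k\gamma^{-2}\log n)$ rows. Bounds free of $k$ are available when the matrix is drawn independently of the distribution [6, 7]. Garg, Kleinberg and Peng [8] study the different problem of reading single coordinates linearly from every sparse input.

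In this paper we answer the question up to a logarithmic factor in the error and a constant factor in the threshold. Table 1 summarizes the answer. Accuracy survives far beyond the point where separability is lost, and a convex program in the measurement domain attains it. For sparsity a sufficiently large constant, the resulting $O(\gamma^{-2})$ Kerdock measurements are optimal in order among all matrices, random or not.

| Margin | Ordinary SVM | Best linear classifier |
|---|---|---|
| $\gamma\gg\sqrt{k\mu}$ | tends to $0$ (known) | $0$ (known) |
| $k\mu\ll\gamma\ll\sqrt{k\mu}$ | at least $1-k\mu$ | $\theta^2$, up to a factor $O(\log(1/\theta))$ |
| $\gamma\ll k\mu$ | at least $1-k\mu$ | $1/2-o(1)$ |

**Table 1.** Worst-case error on a DG frame with many training examples, for large $k$, $k\mu\le1$ and $\theta=k\mu/\gamma$.

The upper bound multiplies the weights of a good classifier by random variables that have mean zero but usually equal one. The first property cancels the interference between columns, as in the sketch of Alon, Matias and Szegedy [9]. The second leaves the classifier unchanged on the support of most examples. These multipliers are the residual of a Maurey-type sparsification [10], and they let a linear rule imitate the one-step thresholding of [11]. Giving up a few columns to repair the rest is in the spirit of restricted invertibility [12].

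The lower bounds use comb-shaped null vectors. These go back to Donoho and Stark [13], and structured failures of DG frames were studied in [14]. Our example against the SVM borrows the "penalizer" points of Long and Servedio [15].

## 2. BACKGROUND AND NOTATION

Let $A$ be an $m\times n$ matrix with unit columns $A_j$. Data are real. If $A$ is complex, we identify $\mathbb C^m$ with $\mathbb R^{2m}$, so all inner products are real. The coherence is $\mu\doteq\max_{i\ne j}|\langle A_i,A_j\rangle|$, which we assume is positive. Norms are Euclidean unless marked, logarithms are natural, and $v_S$ is $v$ with the entries outside $S$ set to zero.

The data domain is $\mathcal X_k\doteq\{x\in\mathbb R^n:\|x\|_0\le k,\ \|x\|\le1\}$. A distribution $\mathcal D$ on $\mathcal X_k\times\{\pm1\}$ has *margin* $\gamma\in(0,1]$ if some unit vector $w$ satisfies $l\langle w,x\rangle\ge\gamma$ for almost every $(x,l)$.

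For a classifier $z$ acting on the measurement $y$ of $x$, put
$$\operatorname{err}(z)\doteq\Pr[l\langle z,y\rangle<0]+\tfrac12\Pr[\langle z,y\rangle=0].$$
Unless noise is mentioned, $y=Ax$. As in [1], classifiers pass through the origin. We study
$$\mathcal E(A,k,\gamma)\doteq\sup_{\mathcal D\text{ of margin }\gamma}\ \inf_z\ \operatorname{err}(z).$$
The distribution may depend on $A$ in any way.

For odd $o\ge3$ and $0\le r\le(o-1)/2$, the DG frame has $m=2^o$ rows, indexed by $t\in\mathbb F_2^o$. Its $n=m^{r+2}$ columns are indexed by pairs $(P,b)$, where $b\in\mathbb F_2^o$ and $P$ belongs to the set $DG(o,r)$ of binary symmetric matrices. The entries are
$$a_{(P,b),t}=m^{-1/2}\,i^{\,wt(d_P)+2wt(b)+tPt^\top+2bt^\top},\tag{1}$$
where $d_P$ is the diagonal of $P$ and $wt$ is Hamming weight. Each $P$ gives an orthonormal set $\Gamma_P$ of $m$ columns, and $\mu\le2^r/\sqrt m$ [1, 16]. The case $r=0$ is the Kerdock frame.

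## 3. SUPPORT VECTOR MACHINES AND THE SIEVE

The hinge loss of a data domain classifier is $H_{\mathcal D}(w)\doteq\mathbb E(1-l\langle w,x\rangle)_+$. Given $M$ independent examples $(y_i,l_i)$, the *ordinary SVM* minimizes
$$\frac1M\sum_{i=1}^M(1-l_i\langle z,y_i\rangle)_++\lambda\|z\|^2.\tag{2}$$

We recall why the condition $k\mu<\gamma^2$ suffices for it (cf. [2, 4]). Every $v$ in the closed convex hull of the support of $lx$ has $\|v\|\ge\gamma$ and $\|v\|_1\le\sqrt k$. Hence $\|Av\|^2\ge\gamma^2-k\mu$, and the shortest such $Av$ separates the measurements with margin at least $\sqrt{\gamma^2-k\mu}$.

The *sieved SVM* has two further parameters, $\beta\in(0,1]$ and $\rho>0$.

1. Form a set $\Omega\subseteq[n]$ by including each index independently with probability $\beta/k$.
2. Call $y$ *retained* if $|\langle A_j,y\rangle|\le\rho$ for all $j\in\Omega$.
3. Let $\hat z$ minimize (2), with the sum restricted to the retained examples.

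The sieve ignores the labels, reads only the columns in $\Omega$, and reconstructs nothing. It is used only in training. Every test point is classified by the sign of $\langle\hat z,y\rangle$.

We use one standard fact [17, Corollary 13.8]. If a loss is convex and $G$-Lipschitz in $z$, with true risk $\mathcal L$, then the minimizer $\hat z$ of the empirical risk plus $\lambda\|z\|^2$ satisfies
$$\mathbb E\,\mathcal L(\hat z)\le\mathcal L(z)+\lambda\|z\|^2+\frac{2G^2}{\lambda M}\qquad\text{for every }z.\tag{3}$$

## 4. LEARNING BEYOND THE SQUARED MARGIN

In this section $A$ is any matrix with unit columns. Call a pair $(x,y)$ with $x\in\mathcal X_k$ *$\rho$-regular* if
$$\|A^\top y-x\|_\infty\le\rho\quad\text{and}\quad\|y\|\le2,$$
and put $\Delta\doteq\rho\sqrt k$. If $y=Ax+e$ with $\|e\|\le\sigma$, then the pair is regular with $\rho=\sqrt k\,\mu+\sigma$, provided that $\Delta\le1$. Without noise, $\Delta=k\mu$.

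### 4.1. A Random Comparison Classifier

Fix $w\in\mathbb R^n$ and $J\subseteq[n]$, and define
$$z\doteq\sum_j\xi_jw_jA_j,\qquad\xi_j\doteq\begin{cases}1-k/\beta,&j\in J\cap\Omega,\\1,&\text{otherwise.}\end{cases}\tag{4}$$
For $j\in J$ the $\xi_j$ are independent with mean zero, and both $|\xi_j|$ and $\mathbb E\xi_j^2$ are at most $k/\beta$.

**Lemma 4.1.** *We have $\mathbb E\|z\|^2\le(k/\beta)\|w\|^2+\mu\|w_{J^c}\|_1^2$. Let $(x,y)$ be a fixed $\rho$-regular pair. Then $y$ is retained with probability at least $1-\beta$, and whenever it is retained,*
$$|\langle z,y\rangle-\langle w,x\rangle-\Xi|\le2\Delta\|w\|+\rho\|w_{J^c}\|_1.\tag{5}$$
*Here $\Xi$ is a sum of independent mean-zero terms, each of modulus at most $(k/\beta)\rho\|w_J\|_\infty$, and $\mathbb E\,\Xi^2\le\Delta^2\|w\|^2/\beta$.*

*Proof.* By independence,
$$\mathbb E\|z\|^2=\|Aw_{J^c}\|^2+\sum_{j\in J}w_j^2\,\mathbb E\xi_j^2.$$
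Also $\|Aw_{J^c}\|^2\le\|w_{J^c}\|^2+\mu\|w_{J^c}\|_1^2$. This gives the first claim.

Let $u=A^\top y$ and $\Lambda=\{j:|u_j|>\rho\}$. Regularity gives $\Lambda\subseteq\operatorname{supp}x$. The measurement is retained exactly when $\Omega\cap\Lambda=\emptyset$, which fails with probability at most $\beta$. The vector $u_\Lambda-x$ is supported on $\operatorname{supp}x$ and has entries of modulus at most $2\rho$, so $\|u_\Lambda-x\|\le2\Delta$.

If $y$ is retained, then $\xi_j=1$ on $\Lambda$. Therefore
$$\langle z,y\rangle=\langle w,u_\Lambda\rangle+\sum_{j\notin\Lambda\cup J}w_ju_j+\Xi,\qquad\Xi\doteq\sum_{j\in J\setminus\Lambda}\xi_jw_ju_j.$$
Since $|u_j|\le\rho$ outside $\Lambda$, both (5) and the bounds on $\Xi$ follow. □

### 4.2. Compressed Learning via the Sieve

**Theorem 4.1.** *Let $(x,y,l)$ have any distribution under which $(x,y)$ is almost surely $\rho$-regular, and let $\mathcal D$ be the law of $(x,l)$. The expectations below are over $\Omega$ and the training sample.*

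*(a) Let $\|w\|\le B$, $\beta\in(0,1]$ and $\lambda=(3/B)\sqrt{\beta/(kM)}$. Then*
$$\mathbb E\operatorname{err}(\hat z)\le H_{\mathcal D}(w)+\beta+\frac{3\Delta B}{\sqrt\beta}+6B\sqrt{\frac{k}{\beta M}}.$$

*(b) Suppose that $\mathcal D$ has margin $\gamma$, that $\rho\ge\mu$, and that $\theta\doteq\Delta/\gamma\le1/30$. Let $\beta=128\,\theta^2\log(1/\theta)$ and $\lambda=(\gamma/2)\sqrt{\beta/(kM)}$. Then*
$$\mathbb E\operatorname{err}(\hat z)\le129\,\theta^2\log\frac1\theta+\frac{32}\gamma\sqrt{\frac{k}{\beta M}}.$$

*Proof.* For fixed $\Omega$, let
$$\mathcal L(z)=\mathbb E\big[\mathbf 1\{y\text{ is retained}\}\,(1-l\langle z,y\rangle)_+\big].$$
The loss inside the expectation is convex and $2$-Lipschitz. Moreover, $\operatorname{err}(\hat z)$ is at most $\mathcal L(\hat z)$ plus the probability that a test point is not retained. Apply (3) and average over $\Omega$. For any classifier $z'$ depending only on $\Omega$, we obtain
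$$\mathbb E\operatorname{err}(\hat z)\le\beta+\mathbb E\,\mathcal L(z')+\lambda\,\mathbb E\|z'\|^2+\frac8{\lambda M}.\tag{6}$$

For (a), take $z'=z$ with $J=[n]$. Lemma 4.1 gives $\mathbb E\|z\|^2\le kB^2/\beta$ and
$$\mathbb E\,\mathcal L(z)\le H_{\mathcal D}(w)+2\Delta B+\Delta B/\sqrt\beta.$$
Substituting in (6) proves (a).

For (b), note that $\theta\le1/30$ implies $32\theta^2\le\beta\le16\theta<1$. Let $w$ be a unit vector with margin $\gamma$, and take $J=\{j:|w_j|\le4\rho/\gamma\}$. Then $\|w_{J^c}\|_1\le\gamma/(4\rho)$, so
$$\mathbb E\|z\|^2\le\frac k\beta+\frac{\mu\gamma^2}{16\rho^2}\le\frac k\beta+\frac{\gamma\sqrt k}{16\theta}\le\frac{2k}\beta.\tag{7}$$
The right side of (5) is at most $\gamma/2$. Fix an example and put $U=-l\,\Xi-\gamma/4$. Whenever the example is retained,
$$l\langle z,y\rangle\ge\gamma/4-U.\tag{8}$$

Let $v=\Delta^2/\beta$ and $s=\gamma/(8v)$. The terms of $\Xi$ have modulus at most $4v/\gamma=1/(2s)$ and total variance at most $v$. Using $e^\tau\le1+\tau+\tau^2$ for $|\tau|\le1$, we get
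$$\mathbb E\,e^{sU}\le e^{s^2v-s\gamma/4}=e^{-\beta/(64\theta^2)}\le\theta^2.\tag{9}$$

Now take $z'=4z/\gamma$. Since $s\ge4/\gamma$, inequality (8) bounds the hinge loss of $z'$ on a retained example by $(4U/\gamma)_+\le e^{sU}$. Thus $\mathbb E\,\mathcal L(z')\le\theta^2$, and $\mathbb E\|z'\|^2\le32k/(\beta\gamma^2)$ by (7). Substituting in (6) proves (b). □

**Remark 4.1.** Part (a) needs no separability. Without noise, and for $k\mu B\le1$, the choice $\beta=(k\mu B)^{2/3}$ bounds the error by $H_{\mathcal D}(w)+4(k\mu B)^{2/3}$ as $M\to\infty$. The argument through preserved inner products [2, 3] gives an additive term of order $B\sqrt{k\mu}$ instead. So the admissible classifier norm rises from $(k\mu)^{-1/2}$ to $(k\mu)^{-1}$.

**Application: data with random signs.** Suppose that the signs of the entries of $x$ are independent and uniform given their magnitudes, as in a simple model of wavelet coefficients. Supports, magnitudes and labels are arbitrary, subject to margin $\gamma$. Take $\rho=\mu\sqrt{2\log(2n(M+1)/\delta)}$ with $\delta\in(0,1)$, and assume $\Delta\le\gamma/30$.

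By Hoeffding's inequality, with probability at least $1-\delta$ the training examples and the test example all satisfy $\|A^\top y-x\|_\infty\le\rho$. They are then regular, because $\|y\|^2=\langle x,A^\top y\rangle\le1+\Delta$. Conditioning on this event, Theorem 4.1(b) holds with an extra term $\delta$. For such data, $O(k\gamma^{-2}\log(nM/\delta))$ Kerdock measurements suffice for any fixed target error.

## 5. THE LIMITS OF DELSARTE–GOETHALS FRAMES

From now on $A$ is a DG frame, $y=Ax$ and $\theta=k\mu/\gamma$.

### 5.1. A Hadamard Pair Inside the Frame

For $N=4^h$, let $F\doteq[\,I\ \ H\,]$, where $H$ is the $N\times N$ matrix with entries $N^{-1/2}(-1)^{\alpha\cdot\alpha'}$ for $\alpha,\alpha'\in\mathbb F_2^{2h}$.

**Lemma 5.1.** *There is $N=4^h$ with $1/(2\mu)\le\sqrt N\le1/\mu$, and there are linear isometries $E:\mathbb R^{2N}\to\mathbb R^n$ and $E':\mathbb R^N\to\mathbb R^{2m}$, such that $AE=E'F$ and $\|Ex\|_0\le2\|x\|_0$ for all $x$.*

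*Proof.* The coherence is attained between two distinct sets $\Gamma_P$ and $\Gamma_{P'}$. Multiply the rows by phases and the columns by signs, so that the columns of these two sets become
$$m^{-1/2}(-1)^{b\cdot t}\quad\text{and}\quad m^{-1/2}\,i^{Q(t)}(-1)^{b\cdot t}.$$
By (1), we have $Q=Q_1+2Q_2$, where $Q_2$ is an integer quadratic polynomial and
$$Q_1(t)=wt(d_{P'})-wt(d_P)+(d_{P'}-d_P)\cdot t$$
over the integers.

Let $T=\{t:Q(t)\text{ is even}\}$. This is the whole space if $d_P=d_{P'}$, and an affine hyperplane otherwise. Put $\kappa=m/|T|\in\{1,2\}$. On $T$ we have $i^Q=(-1)^f$, where $f=\binom{Q_1}2+Q_2 \bmod 2$ has degree at most two. By Dickson's theorem [18, Ch. 15], $T$ has affine coordinates $(u,v,v')$, with $u,v\in\mathbb F_2^h$, in which $f$ equals $u\cdot v$ plus an affine function.

The real inner product of a column of $\Gamma_P$ with a column of $\Gamma_{P'}$ has the form $m^{-1}\sum_{t\in T}(-1)^{f(t)+b\cdot t}$. This is $0$ or $\pm2^{-h}/\kappa$. Hence $\mu=2^{-h}/\kappa$, which gives the bounds on $N=4^h$.

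For each affine function $\ell$ on $T$, the vector $|T|^{-1/2}(-1)^\ell\mathbf 1_T$ is the image of a unit vector supported on $\kappa$ columns of $\Gamma_P$. When $\kappa=2$, these are the two characters that restrict to $\pm(-1)^\ell$, signed so that they add on $T$ and cancel elsewhere. Functions with different linear parts use disjoint columns. In the same way, $|T|^{-1/2}(-1)^{f+\ell}\mathbf 1_T$ is obtained from $\Gamma_{P'}$.

Thus disjointly supported unit vectors, each with at most two nonzero entries, produce the normalized functions
$$\phi_\alpha\propto(-1)^{\alpha_1\cdot u+\alpha_2\cdot v+\alpha_1\cdot\alpha_2},\qquad\psi_\alpha\propto(-1)^{(u+\alpha_1)\cdot(v+\alpha_2)}$$
on $T$, for all $\alpha=(\alpha_1,\alpha_2)\in\mathbb F_2^{2h}$. The $\phi_\alpha$ form an orthonormal basis of the functions of $(u,v)$. Translating $(u,v)$ by $\alpha'$ shows that $\langle\phi_\alpha,\psi_{\alpha'}\rangle=2^{-h}(-1)^{\alpha\cdot\alpha'}$. Take the $2N$ sparse vectors as the columns of $E$, and the $\phi_\alpha$ as the columns of $E'$. □

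It therefore suffices to construct bad distributions for $F$ with sparsity at most $k/2$.

Let $g=2^j\le\sqrt N$ and $d=N/g^2$, and split the indices as $\mathbb F_2^j\times\mathbb F_2^j\times\mathbb F_2^{2h-2j}$. Let $C_a$ be the set of columns of $I$ with indices $(*,0,a)$, and let $C'_a$ be the set of columns of $H$ with indices $(0,*,a)$. These are $2d$ disjoint *blocks* of size $g$. Summing characters gives
$$F\mathbf 1_{C'_{a'}}=d^{-1/2}\sum_a(-1)^{a\cdot a'}F\mathbf 1_{C_a}.\tag{10}$$
So the $2d$ block sums span only $d$ dimensions. When $g=\sqrt N$ there are two blocks. Their sums are equal, and every inner product between a column of one and a column of the other is $N^{-1/2}$.

### 5.2. Failure of the Ordinary SVM

**Theorem 5.1.** *Let $k\ge6$ and $96\gamma^2\le k\mu\le1$. There is a distribution of margin $\gamma$ on $\mathcal X_k\times\{\pm1\}$ with the following properties.*

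*(a) For every convex $\varphi:\mathbb R\to\mathbb R$ with $\varphi'(0)<0$ and every $\lambda>0$, the minimizer of $\mathbb E\,\varphi(l\langle z,Ax\rangle)+\lambda\|z\|^2$ has error at least $1-k\mu$.*

*(b) With probability tending to one as $M\to\infty$, simultaneously for all $\lambda\ge0$, every minimizer of (2) has error at least $1-k\mu$.*

*Proof.* Let $s$ be the largest power of two not exceeding $k/6$, and let $q=\sqrt N/s$. Then $3/(k\mu)\le q\le12/(k\mu)$.

Cut each of the two blocks of size $\sqrt N$ into $q$ pieces of size $s$. Represent each piece by its normalized indicator, with a minus sign in the second block. Let $x_0$ be the sum of one such vector from each block, and let $x_1,\dots,x_L$ be the other $L=2q-2$ vectors. With $y_i=Fx_i$,
$$y_0=-\sum_{i=1}^Ly_i,\qquad\langle y_0,y_i\rangle=-1/q\quad(1\le i\le L).\tag{11}$$

For $1\le i\le L$, put $x_i'=(x_0-x_i)/2$ and $y_i'=Fx_i'$. Give $x_i$ probability $(L+1)\omega$ and $x_i'$ probability $4\omega$, where $\omega=1/(L(L+5))$. All labels are $+1$. (Negating $(x,l)$ with probability $1/2$ balances the classes and changes nothing below.)

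These points lie in the unit ball and have sparsity at most $3s\le k/2$. The unit vector $(2q)^{-1/2}\sum_{i=0}^Lx_i$ has margin $(8q)^{-1/2}\ge\gamma$. Since $\sum_iy_i'=(L+1)y_0/2$, the mean measurement is $(L+1)\omega\,y_0$.

By (11), every positive multiple of $y_0$ strictly misclassifies $x_1,\dots,x_L$. Their total probability is $1-4/(2q+3)\ge1-k\mu$. We show that the true minimizers are such multiples.

For (a), the minimizer $z$ is unique and lies in $Y=\operatorname{span}(y_1,\dots,y_L)$. Permuting $y_1,\dots,y_L$ within each block, or exchanging the blocks, preserves their Gram matrix. These operations therefore induce isometries of $Y$ that preserve the distribution. Hence $\langle z,y_i\rangle$ is the same for all $i\ge1$, and (11) gives $z=\tau y_0$. The derivative of the objective in $\tau$ at zero is $\varphi'(0)(L+1)\omega\|y_0\|^2<0$, so $\tau>0$.

For (b), first consider the true hinge loss with $\lambda=0$. Apply $(1-u)_+\ge1-u$ at the points $y_i$, and $(1-u)_+\ge(1-u)/2$ at the points $y_i'$. The terms linear in $z$ cancel, so the loss is at least $1-2L\omega$.

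Equality forces $\langle z,y_i'\rangle=1$ for all $i$. For $z\in Y$ this again gives $z=\tau y_0$, and $\tau$ is uniquely determined and positive, because $\langle y_0,y_i'\rangle$ is a positive constant. This $z$ attains equality. Thus for every $\lambda\in[0,\infty)$ the true objective has a unique minimizer in $Y$, and it is a positive multiple of $y_0$.

We claim that, for all weights on the $2L$ points close enough to the true probabilities, every minimizer for every $\lambda\ge0$ strictly misclassifies $x_1,\dots,x_L$. Otherwise take a sequence of counterexamples whose weights converge to the true ones, with parameters $\lambda_\nu\to\lambda\in[0,\infty]$. Project the minimizers $z_\nu$ onto $Y$, which changes no prediction.

- If $\lambda<\infty$, the convex objectives converge locally uniformly on $Y$ to one with a unique minimizer. So $z_\nu$ tends to a positive multiple of $y_0$.
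- If $\lambda=\infty$, then eventually $2\lambda_\nu z_\nu$ equals the weighted mean measurement, because the hinge loss is linear near zero. This mean also tends to a positive multiple of $y_0$.

Both cases contradict the choice of $z_\nu$. The law of large numbers now proves (b). □

**Remark 5.1.** In this example every measurement domain classifier has hinge loss at least $1-k\mu$, while a data domain classifier of norm $O((k\mu)^{-1/2})$ has hinge loss zero. Taking $r=0$, $k\approx m^{1/4}$ and $M=m$ shows that the bound of [1, Theorem 4.1] cannot hold for every distribution. It must be read as an average-case statement.

### 5.3. A Lower Bound for Every Linear Classifier

A single linear dependency defeats the SVM, but another classifier can escape it by giving up a few examples. The next lemma shows that no such escape exists when the dependencies fill half the dimension.

**Lemma 5.2.** *For every $\eta\in(0,1/2)$ there are an integer $K\ge2$ and $c_1\in(0,1]$ with the following property. For every subspace $V\subseteq\mathbb R^p$ of dimension at most $p/2$, some labeled distribution on $K$-sparse vectors in the unit ball has margin $c_1/\sqrt p$, while every classifier $u\in V$ has error at least $1/2-\eta$ on it.*

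*Proof.* We will choose a small $\delta$, and then a large $K\ge\max(32,1/\delta)$, depending only on $\eta$. Put $\varepsilon^2=32\delta\log(6e/\delta)$, and assume $\varepsilon\le1/2$. If $p\le K$, a point mass at a unit vector orthogonal to $V$ suffices. So let $p>K$, and put $b=\lceil\delta p\rceil\le2\delta p$.

*The target classifier.* Let $\zeta$ be a standard Gaussian vector in $V^\perp$. For $R\subseteq[p]$ of size $b$, the squared norm of its projection onto $V+\mathbb R^R$ is chi-squared with at most $b$ degrees of freedom. We have $\mathbb E\,e^{\chi_b^2/4}=2^{b/2}$, and there are at most $(e/\delta)^b$ sets $R$. Hence, with probability above $3/4$, all these squared norms are at most $4b\log(6e/\delta)$. By Chebyshev's inequality, $\|\zeta\|^2\ge p/4$ with probability at least $1/2$.

Fix $\zeta$ with both properties and rescale it to norm $\sqrt p$. All the projections now have norm at most $\varepsilon\sqrt p$, and in particular so do the $b$ largest entries of $\zeta$. Set those entries to zero and call the result $w$. Then $p/2\le\|w\|^2\le p$ and $\|w\|_\infty^2\le1/\delta$, and
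$$|\langle u,w\rangle|\le2\varepsilon\sqrt p\,\|u\|\qquad(u\in V+\mathbb R^R,\ |R|=b).\tag{12}$$

*The data.* Draw independent uniform indices $i_1,\dots,i_K\in[p]$ and independent standard Gaussians $G_1,\dots,G_K$. Let $X=K^{-1/2}\sum_jG_je_{i_j}$, with label $\operatorname{sign}\langle w,X\rangle$, where $\operatorname{sign}0=1$.

Fix $u\in V$. Let $\chi$ be the cosine of the angle between $\tilde u=(u_{i_j})_j$ and $\tilde w=(w_{i_j})_j$, with $\chi=0$ if either vanishes. Given the indices, the error of $u$ is $\pi^{-1}\arccos\chi\ge(1-|\chi|)/2$.

Let $R$ index the $b$ largest entries of $u$ in modulus, and let $\tau$ be the least of these moduli. Put $u'=u_{R^c}$ and $s^2=p^{-1}\sum_i\min(u_i^2,\tau^2)$. Then $s^2\ge\delta\tau^2$ and $s^2\ge\|u'\|^2/p$. Inequality (12) applies to both $u'$ and $w_R$. Consider four events.

- $\|\tilde w\|^2\ge K/4$. This sum has mean at least $K/2$ and variance at most $K/\delta$.
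- $\sum_j\min(u_{i_j}^2,\tau^2)\ge Ks^2/2$. This sum has mean $Ks^2$ and variance at most $Ks^4/\delta$, and it is a lower bound for $\|\tilde u\|^2$.
- $|\sum_ju'_{i_j}w_{i_j}|\le3\varepsilon Ks$. This sum has mean of modulus at most $2\varepsilon Ks$ and variance at most $Ks^2/\delta$.
- $\sum_{j:\,i_j\in R}w_{i_j}^2\le\varepsilon K$. This sum has mean at most $4\varepsilon^2K$.

By the inequalities of Chebyshev and Markov, all four hold except with probability $4\varepsilon+21/(\varepsilon^2\delta K)$. When they hold, splitting $\langle\tilde u,\tilde w\rangle$ according to whether $i_j\in R$ gives $|\chi|\le2\sqrt\varepsilon+9\varepsilon$. (If $s=0$, then $u'=0$ and the second term is absent.) For small $\delta$ and large $K$, every $u\in V$ therefore has error at least $1/2-\eta/2$.

*The margin.* Let $\eta'=\eta/8$. Since $\mathbb E\|X\|^2=1$, we have $\Pr[\|X\|>1/\eta']\le\eta'$. On the first event above, $\langle w,X\rangle$ is conditionally Gaussian with variance at least $1/4$. So for large $K$,
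$$\Pr[\,|\langle w,X\rangle|<\eta'\,]\le2\eta'+16/(\delta K)\le3\eta'.$$
Condition on $\|X\|\le1/\eta'$ and $|\langle w,X\rangle|\ge\eta'$, which lowers any error by at most $\eta/2$. The vector $\eta'X$ then has the required properties, with $c_1=\eta'^2$. □

**Theorem 5.2.** *Let $A$ be a DG frame.*

*(a) There are absolute constants $c>0$ and $k_0$ such that, if $k\ge k_0$ and $\gamma^2\le ck\mu$, then $\mathcal E(A,k,\gamma)\ge c\min(1,\theta^2)$.*

*(b) For every $\eta>0$ there is $C_\eta$ such that $\mathcal E(A,k,\gamma)\ge1/2-\eta$ whenever $k\ge C_\eta$ and $\theta\ge C_\eta$.*

*Proof.* Take $K$ and $c_1$ from Lemma 5.2, with $\eta=1/4$ for part (a). Assume $k\ge2K$, and let $s$ be the largest power of two not exceeding $k/(2K)$.

If $s\ge\sqrt N$, then (10) gives a unit null vector of $F$ with sparsity $2\sqrt N\le k/2$. A point mass there has margin $1$, and every classifier has error $1/2$. So assume $s<\sqrt N$.

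Let $g$ be a power of two in $[s,\sqrt N]$. Call the $2d$ blocks of size $g$ simply $C_1,\dots,C_{2d}$, and cut each $C_i$ into pieces $C_{i,1},\dots,C_{i,g/s}$ of size $s$. By (10), the vectors
$$u(z)=(\langle z,F\mathbf 1_{C_i}\rangle)_{i\le2d}$$
form a subspace $V\subseteq\mathbb R^{2d}$ of dimension $d$. Draw $(X,l)$ from the distribution that Lemma 5.2 gives for $V$. Independently draw a uniform $\nu\in[g/s]$, and output the label $l$ together with
$$x^{(\nu)}=s^{-1/2}\sum_iX_i\mathbf 1_{C_{i,\nu}}.$$

This vector has norm at most one and sparsity at most $Ks\le k/2$. If the unit vector $w$ realizes the margin of $(X,l)$, then the unit vector $g^{-1/2}\sum_iw_i\mathbf 1_{C_i}$ has margin at least
$$\sqrt{\frac sg}\cdot\frac{c_1}{\sqrt{2d}}=c_1\sqrt{\frac{sg}{2N}}.$$
This is at least $\gamma$ when $g\ge g_0\doteq2N\gamma^2/(c_1^2s)$.

For every $z$,
$$\sum_\nu l\langle z,Fx^{(\nu)}\rangle=s^{-1/2}\,l\langle u(z),X\rangle.$$
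If the right side is negative, so is one of the $g/s$ terms on the left. If it is zero, one of those terms is nonpositive. Hence
$$\operatorname{err}(z)\ge\frac sg\Big(\frac12-\eta\Big).\tag{13}$$

It remains to choose $g$. From $s>k/(4K)$ and $\sqrt N\le1/\mu$ we get
$$\frac s{g_0}\ge\frac{c_1^2\theta^2}{32K^2},\qquad\frac{g_0}{\sqrt N}\le\frac{8K\gamma^2}{c_1^2k\mu}.$$
For (b), a large $\theta$ gives $g_0\le s$, and we take $g=s$ in (13). For (a), a small $c$ gives $g_0\le\sqrt N$, and we take the least power of two $g\ge\max(s,g_0)$. Then $s/g\ge\min(1,s/(2g_0))$, and (13) completes the proof. □

Letting $M\to\infty$ in Theorem 4.1(b) supplies the upper bound that answers our question.

**Corollary 5.1.** *For every DG frame, every $k\ge k_0$, and every margin with $30k\mu\le\gamma\le\sqrt{ck\mu}$,*
$$c\Big(\frac{k\mu}\gamma\Big)^2\le\mathcal E(A,k,\gamma)\le129\Big(\frac{k\mu}\gamma\Big)^2\log\frac\gamma{k\mu}.$$

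**Remark 5.2.** For the Kerdock frame, Lemma 5.1 and $N\le m$ give $1/(2\sqrt m)\le\mu\le1/\sqrt m$. So for a fixed target error in $(0,1/2)$ and large enough $k$, order $k^2/\gamma^2$ measurements are necessary and sufficient. By Theorem 5.1, the ordinary SVM needs order $k^2/\gamma^4$.

No matrix can improve the exponent of $\gamma$. If a real matrix has $m$ rows and at least $2m$ columns, apply Lemma 5.2 to the row space of any $2m$ columns. This gives data of constant sparsity and margin $\Omega(m^{-1/2})$ on which every linear classifier has error at least $1/4$.

### 5.4. The Margin in the Measurement Domain

The sampling terms in Theorem 4.1 carry a factor $\sqrt{k/\beta}$, which comes from the norm of the classifier (4). The corresponding loss of margin is unavoidable.

**Theorem 5.3.** *Let $k\ge2$, $\theta\le1/30$ and $\gamma^2\le k\mu/6$.*

*(a) Let $128\,\theta^2\log(1/\theta)\le\beta\le1$. For every distribution of margin $\gamma$, some unit vector $z$ satisfies $l\langle z,Ax\rangle\ge\frac1{10}\gamma\sqrt{\beta/k}$ with probability at least $1-6\beta$.*

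*(b) There is a distribution of margin $\gamma$ for which, for every $\beta\in(0,1/2]$, no unit vector $z$ satisfies $l\langle z,Ax\rangle\ge5\gamma\sqrt{\beta/k}$ with probability at least $1-\beta$.*

*Proof.* For (a), we may assume $\beta<1/6$. Use the classifier $z$ from the proof of Theorem 4.1(b), with the present $\beta$ and $\rho=\sqrt k\,\mu$. The first inequality in (7) gives
$$\mathbb E\|z\|^2\le k/\beta+\gamma^2/(16k\mu)\le2k/\beta.$$
By (8) and (9), the expected mass of examples with $l\langle z,Ax\rangle<\gamma/4$ is at most $\beta+\theta^2\le2\beta$. By Markov's inequality, some $\Omega$ makes this mass at most $6\beta$ and also gives $\|z\|^2\le6k/\beta$. Normalizing $z$ proves (a).

For (b), let $k'=\lfloor k/2\rfloor\ge k/3$, and let $S$ be the largest power of two not exceeding $k'/\gamma^2$. The hypotheses and Lemma 5.1 give $k\le2\sqrt N\le S\le2N$. Use blocks of size $g=2N/S$, and split each block index $a$ into halves $(a_1,a_2)$. The function $(-1)^{a_1\cdot a_2}$ is fixed by the normalized Hadamard transform. So by (10),
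$$v=\sum_a(-1)^{a_1\cdot a_2}(\mathbf 1_{C_a}-\mathbf 1_{C'_a})$$
is a null vector of $F$ with $S$ nonzero entries, all $\pm1$.

Let $x=v_T/\sqrt{k'}$ and $l=1$, where $T$ is a uniform $k'$-subset of $\operatorname{supp}v$. The margin is $\sqrt{k'/S}\ge\gamma$. For $\|z\|\le1$, the score $\langle z,Fx\rangle$ has mean zero. By the variance formula for sampling without replacement, its variance is at most $\|F^\top z\|^2/S\le2/S$. If the score is at least $\tau>0$ with probability at least $1-\beta$, then Cantelli's inequality gives
$$\tau^2\le\frac2S\cdot\frac\beta{1-\beta}\le\frac{24\beta\gamma^2}k.$$
Hence $\tau<5\gamma\sqrt{\beta/k}$. □

## 6. CONCLUSION

A DG frame has two thresholds for linear classification. Separability and the ordinary SVM fail at margin of order $\sqrt{k\mu}$, while accuracy persists down to margin of order $k\mu$. Between the two, a label-blind sieve on the training data restores the SVM to nearly the best possible error. The sieve works for every incoherent matrix and leaves both the sensor and the test procedure unchanged.

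Two questions remain open. Our bounds on $\mathcal E$ differ by a factor of order $\log(1/\theta)$, and we do not know which is sharp. We also do not know the best dependence on $k$ when the matrix may be chosen freely and only accuracy is required.
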